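# The Rise and Fall of MINRES Iteration Counts Along the Central Path of Randomly Perturbed Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the augmentation preconditioner of Rees and Greif is used with a fixed weight, MINRES iteration counts first grow and then collapse as an interior point method proceeds. We quantify this "hump" for linear programs with $m$ constraints and $n$ variables whose right hand side and cost carry Gaussian noise. Iterations are counted at a point of the central path, in exact arithmetic, with exact inner solves, and for the worst initial residual. The following bounds hold up to logarithmic factors, with high probability, for each barrier parameter $\mu\le1$ and weight $\gamma\le1$.

For an arbitrary full rank constraint matrix with columns of norm at most one, a constant noise level, and a central point of norm $O(\sqrt n)$, the count is at most $1+\min\{(\gamma n)^{1/2},\,n(\gamma\mu)^{1/3}\}$. Each term of the minimum is attained. For Todd's Gaussian model with $n=2m$ and small constant noise, the count is $1+\min\{\gamma^{1/2}\mu^{-1/4},\,n(\gamma\mu)^{1/3}\}$, from above and from below, so the hump has height $1+(\gamma n)^{3/7}$. Both results rest on an exact formula for the distribution of a point on the central path.

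## 1 Introduction

The cost of an interior point method with an iterative linear solver depends on the number of Newton steps and on the number of Krylov iterations in each step. The first number has an extensive theory. The second can vary greatly within a single run, and what is known about it comes mostly from experiments and from limits at the solution.

Consider the linear programming (LP) problem

$$\min_x\ c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0,$$

where $A$ is $m\times n$, has rank $m<n$, and has columns $a_1,\dots,a_n$. Let $\Omega$ be the open convex set of pairs $(b,c)$ for which the problem and its dual are strictly feasible. For $(b,c)\in\Omega$ and $\mu>0$, the *central point* is the unique solution [26] of

$$Ax=b,\qquad A^Ty+s=c,\qquad x_is_i=\mu,\qquad x,s>0. \tag{1}$$

The matrix of the Newton equations and its augmentation preconditioner are

$$\mathcal A=\begin{pmatrix}G&A^T\\A&0\end{pmatrix},\qquad \mathcal M=\begin{pmatrix}G+\gamma^{-1}A^TA&0\\0&\gamma I\end{pmatrix},\qquad G=\operatorname{diag}(s_i/x_i).$$

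Rees and Greif [19], building on [10, 13], proposed $\mathcal M$ for interior point methods because it benefits from singularity: each null vector of the leading block gives $\mathcal M^{-1}\mathcal A$ an eigenvalue $-1$. They observed that a fixed $\gamma$ leads to a hump in the MINRES iteration counts, followed by very fast convergence near the solution. They removed the hump by a heuristic that drives $\gamma$ to zero. This leaves open how high the hump is, where it occurs, and how quickly ill-conditioning starts to help.

Some assumption is needed, because ill-conditioning does not always help. For $A=(I\ \ {-I})$, $b=0$ and $c=\mathbf 1$, all negative eigenvalues of $\mathcal M^{-1}\mathcal A$ tend to $0$ with $\mu$. We therefore add Gaussian noise to $b$ and $c$, in the spirit of smoothed analysis [22]. The matrix $A$ is not perturbed, so its sparsity and structure are retained.

We obtain three results.

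* Theorem 1 gives the exact joint density of the central point and a suitably sampled basis. It has the same form as the density of the optimal solution and the optimal basis.
* Theorem 2 bounds the height of the hump and its descending side for every $A$ with columns of norm at most one. The bound involves the noise level and the norm of the central point, but no condition measure of $A$.
* Theorem 3 determines the whole curve, up to logarithms, for a Gaussian matrix with $n=2m$. For $\gamma=1$ the count rises like $\mu^{-1/4}$, reaches $n^{3/7}$ at $\mu=n^{-12/7}$, and falls like $n\mu^{1/3}$ until $\mu=n^{-3}$.

Eigenvalue bounds for interior point matrices in terms of the current iterate are given by Greif, Moulding and Orban [12]. Monteiro, O'Neal and Tsuchiya [17] bound the condition number of basis-preconditioned systems independently of $\mu$, by a quantity that can be exponentially large in the size of $A$. Bounds of these kinds do not determine how the iteration count varies along the path.

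Probabilistic analyses of LP include the models of Todd [24], the termination analysis of Spielman and Teng [21], and the average curvature bound of Dedieu, Malajovich and Shub [7]. Xiong [27] and Anagnostides and Sandholm [2] analyze first order methods when the matrix is random or randomly perturbed. For Krylov methods on random or perturbed matrices, see Paquette and Trogdon [18] and Cortild and Cartis [6]. Our setting has two further difficulties. The matrix $G$ is a nonlinear function of all the data, and its entries spread over many orders of magnitude, so local laws for bounded covariances [16] do not apply. To our knowledge, matching upper and lower bounds on Krylov iteration counts along a random central path have not been given before.

Section 2 relates iteration counts to eigenvalues and derives the distribution of the central point. Section 3 treats an arbitrary constraint matrix, and Section 4 a Gaussian one. Section 5 discusses the choice of $\gamma$, and Section 6 concludes.

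## 2 The Probabilistic Approach

Put

$$d_i=x_i^2/\mu,\qquad S=AG^{-1}A^T=\sum_i d_ia_ia_i^T .$$

Let $\nu_1\le\dots\le\nu_m$ be the eigenvalues of $S$, and let $\mathcal N(t)$ be the number of them below $t$. Unmarked norms are Euclidean or spectral. The letter $C$ denotes positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### 2.1 Eigenvalues and Iteration Counts

Fix a tolerance $0<\epsilon\le1/2$. Let $k(\mu,\gamma)$ be the least number of preconditioned MINRES iterations that reduces every initial residual by the factor $\epsilon$ in the $\mathcal M^{-1}$ norm.

Eliminating the second block of an eigenvector, as in [19, Section 2], shows that $\mathcal M^{-1}\mathcal A$ has the eigenvalue $1$ with multiplicity $n$ and the eigenvalues $-\nu_j/(\nu_j+\gamma)$. The polynomial min-max bound is attained for symmetric matrices [11]. Hence $k(\mu,\gamma)$ is the least degree of a polynomial $p$ with $p(0)=1$ and $|p|\le\epsilon$ at these eigenvalues.

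Part (a) of the next lemma is the standard treatment of outliers [3].

**Lemma 1.** *(a) For $0<t\le\gamma$,*

$$k(\mu,\gamma)\le2+\mathcal N(t)+\sqrt{\gamma/t}\,\big[\log(4/\epsilon)+\mathcal N(t)\log(1+\gamma/\nu_1)\big].$$

*(b) If every point of $[0,\pi/2]$ is within $\Delta$ of one of the angles $\theta_j=\arctan\sqrt{\nu_j/\gamma}$, then $k(\mu,\gamma)\ge1/(4\Delta)$.*

*Proof.* Let $\lambda_j=\nu_j/(\nu_j+\gamma)=\sin^2\theta_j$. For (a), take

$$p(-\lambda)=(1+\lambda)\,\pi_r(\lambda)\prod_{\nu_j<t}(1-\lambda/\lambda_j),$$

where $\pi_r$ is the Chebyshev residual polynomial of degree $r$ for $[t/(t+\gamma),1]$. On this interval $|\pi_r|\le2e^{-r\sqrt{t/\gamma}}$, and each factor of the product has modulus at most $1+\gamma/\nu_1$. Choose the least $r$ for which the resulting bound is at most $\epsilon$.

For (b), let $p$ be admissible, of degree $k$. The trigonometric polynomial $p(-\sin^2\theta)$ has degree $2k$ and attains its maximum modulus $M\ge1$ in $[0,\pi/2]$. Bernstein's inequality gives $M\le1/2+2k\Delta M$. □

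### 2.2 The Distribution of a Central Point

A *basis* is a set $B$ of $m$ indices with $\det A_B\ne0$, and $N$ denotes its complement. Given a central point, draw a basis with probability

$$\Pr(B\mid b,c)=\frac{\det(A_B)^2\prod_{i\in B}d_i}{\det S}. \tag{2}$$

These numbers sum to one by the Cauchy–Binet formula. They are familiar from weighted least squares [5] and volume sampling [8]. We use the sampled basis only in the analysis. For $\mu=0$, let $(x,y,s)$ be the optimal solution and $B$ the optimal basis; these are unique for almost every $(b,c)\in\Omega$.

In either case, define $v\in\mathbb R^n$ by $v_B=x_B$ and $v_N=s_N$. The triple $(B,v,y)$ determines the other variables, since $x_N=\mu/v_N$ and $s_B=\mu/v_B$ componentwise. It therefore determines the data:

$$(b,c)=q_\mu(B,v,y):=(Ax,\ A^Ty+s).$$

**Theorem 1.** *Let $A$ be fixed and let $(b,c)$ have a density $f$. For every $\mu\ge0$, on the event $(b,c)\in\Omega$, the triple $(B,v,y)$ has density*

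$$p_\mu(B,v,y)=\det(A_B)^2\,f\big(q_\mu(B,v,y)\big),\qquad v>0,\ y\in\mathbb R^m. \tag{3}$$

*Its total mass is $\Pr\{(b,c)\in\Omega\}$ for every $\mu$.*

*Proof.* Let $\mu>0$. The map $(x,y)\mapsto(Ax,A^Ty+\mu/x)$ is a bijection from $\{x>0\}\times\mathbb R^m$ onto $\Omega$. Its Jacobian determinant has modulus $\det G\det S>0$. For $j\in N$ we have $|dx_j/dv_j|=d_j$. Thus $q_\mu(B,\cdot,\cdot)$ is a diffeomorphism onto $\Omega$ whose Jacobian has modulus $\det S/\prod_{i\in B}d_i$. Multiplying by (2) gives (3).

For $\mu=0$, the map $q_0(B,\cdot,\cdot)$ is linear and its determinant has modulus $\det(A_B)^2$. Its image $\Omega_B$ is the open set of data for which $B$ is a primal and dual nondegenerate optimal basis. These sets are disjoint subsets of $\Omega$. Their closures cover $\Omega$, because every solvable LP has an optimal basis, and their boundaries have measure zero. □

The case $\mu=0$ is a change of variables of the kind used in [21]. The new point is that the Jacobian factor in (3) does not depend on $\mu$.

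From now on, $(b,c)$ is Gaussian with an arbitrary mean $(\bar b,\bar c)$ and covariance $\sigma^2I$. Until the end of Section 3, $A$ is fixed and $\|a_i\|\le1$ for all $i$. We write $P_\mu$ for the measure with density (3), and $E_\mu$ for integration against it. The next lemma is a relative of the isolation lemmas of [4].

**Lemma 2.** *For all $\mu\ge0$, $t>0$ and $i$, we have $P_\mu(v_i\le t)\le t/\sigma$.*

*Proof.* Let $\mu>0$. By (2),

$$\ell_i:=\Pr(i\in B\mid b,c)=\frac{\partial\log\det S}{\partial\log d_i}=d_ia_i^TS^{-1}a_i .$$

Differentiating (1) gives $\partial y/\partial b=S^{-1}$ and $\partial s_i/\partial c_i=1-\ell_i$. It also shows that $x_i$ has derivative $\ell_i$ along a line $b+ua_i$.

Such a line meets $\Omega$ in an interval, on which $x_i$ is positive and nondecreasing. Hence $\int\ell_i\mathbf 1\{x_i\le t\}\,du\le t$. The conditional density of $u$ is at most $1/(\sigma\sqrt{2\pi})$, so

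$$P_\mu(i\in B,\ x_i\le t)\le t/(\sigma\sqrt{2\pi}).$$

This is trivial if $a_i=0$. Varying $c_i$ gives the same bound for $P_\mu(i\in N,\ s_i\le t)$, and we add the two bounds. The case $\mu=0$ follows from Fatou's lemma, since $p_\mu\to p_0$ pointwise. □

Let $\Lambda=2\sqrt{\log n}$. Let $\mathcal G$ be the set of triples for which $(b,c)=q_0(B,v,y)$ satisfies

$$|a_i^T(b-\bar b)|\le\sigma\Lambda\quad\text{and}\quad|c_i-\bar c_i|\le\sigma\Lambda\qquad\text{for all }i.$$

Gaussian tail bounds give $P_0(\mathcal G^c)\le4/n$.

**Lemma 3.** *If $\mu\le\sigma^2n^{-3/2}$, then $|P_\mu(\mathcal E)-P_0(\mathcal E)|\le Cn^{-1/3}$ for every measurable set $\mathcal E$ of triples.*

*Proof.* The two measures have equal mass, so it suffices to bound $E_0(1-p_\mu/p_0)_+$. The difference $q_\mu-q_0$ adds $A_N(\mu/v_N)$ to $b$ and $\mu/v_B$ to $c_B$. Put $U=\sum_i\mu/(\sigma v_i)$. On $\mathcal G$ we have $\log(p_0/p_\mu)\le\Lambda U+U^2/2$, and therefore

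$$(1-p_\mu/p_0)_+\le\min(1,2\Lambda U)\le\sum_i\min\Big(1,\frac{2\Lambda\sigma n^{-3/2}}{v_i}\Big).$$

By Lemma 2, each term has integral at most

$$\int_0^1\min(1,2\Lambda n^{-3/2}/u)\,du\le Cn^{-3/2}\log^{3/2}n .$$

Sum over $i$ and add $P_0(\mathcal G^c)$. □

## 3 An Arbitrary Constraint Matrix

### 3.1 A Determinant Inequality

We first show that a bounded monotone map rarely has a large derivative in many directions. The argument compares volumes under the map $I+\eta F$, a device familiar from the theory of monotone functions [1].

**Lemma 4.** *Let $F$ be a $C^1$ map from an open set $O\subset\mathbb R^d$ to $\mathbb R^d$, with $(F(q)-F(q'))^T(q-q')\ge0$ for all $q,q'\in O$. If $q$ is Gaussian with covariance $\sigma^2I$, then for all $\eta,R>0$,*

$$E\big[\det(I+\eta F'(q))\,\mathbf 1\{q\in O,\ \|F(q)\|\le R\}\big]\le\exp(\eta\sqrt d\,R/\sigma).$$

*Proof.* The map $q\mapsto q+\eta F(q)$ is injective and has positive Jacobian determinant. It moves the points in question by at most $\eta R$. If $q$ were uniform in a ball of radius $\rho$, a comparison of volumes would bound the expectation by $(1+\eta R/\rho)^d$.

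A Gaussian is a mixture of such uniform distributions, with $\rho=\sigma\chi_{d+2}$. Indeed, the first $d$ coordinates of a uniform point on a sphere in $\mathbb R^{d+2}$ are uniform in a ball. For $1\le j\le d$,

$$\frac{E\chi_{d+2}^{-j}}{E\chi_{d+2}^{-(j-1)}}=E\chi_{d+3-j}^{-1}\le(d+1-j)^{-1/2}.$$

Hence $\binom djE\chi_{d+2}^{-j}\le d^{j/2}/j!$, and the binomial theorem gives the result. □

### 3.2 The Height and the Descent of the Hump

**Theorem 2.** *Let $A$ have full row rank and columns of norm at most one. Let $(b,c)$ be Gaussian with any mean and covariance $\sigma^2I$. Fix $\mu>0$, $0<\gamma\le1$, $R\ge\sigma\sqrt n$ and $n^{-1/3}\le\delta\le1/4$, and put $T=\sqrt nR/\sigma$. Outside an event of probability at most $C\delta$, whenever the central point exists and $\|(x,y)\|\le R$, we have $\nu_1\ge\delta/T$ and*

$$k(\mu,\gamma)\le C\delta^{-2}\log^{3/2}(T/\epsilon)\left(1+\min\left\{(\gamma T)^{1/2},\ \Big(\frac{\gamma\mu nT^2}{\sigma^2}\Big)^{1/3}\right\}\right).$$

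*The constant $C$ is absolute.*

*Proof.* Fix $c$. The map $b\mapsto y$ has a convex domain and Jacobian $S^{-1}$, so it is monotone. Apply Lemma 4 with $\eta=1/T$. By Markov's inequality, the event $\{\nu_1<\delta/T,\ \|y\|\le R\}$ has probability at most $e\delta$. Lemma 1(a) with $t=\min(\gamma,\delta/T)$ now gives the first term of the minimum.

Call the second term $\Psi$. We may assume $\Psi\le(\gamma T)^{1/2}$. Then $n\mu/\sigma^2\le(\gamma/T)^{1/2}\le n^{-1/2}$, so Lemma 3 applies. We will show that

$$\mathcal N(\gamma)\le C\delta^{-2}\Lambda(1+\Psi). \tag{4}$$

Lemma 1(a) with $t=\gamma$ then completes the proof.

*The singular values of the basis.* At $\mu=0$, consider $F(b,-c)=(y,x)$ on the union of the sets $\Omega_B$. This map is monotone, because

$$(b-b')^T(y-y')-(c-c')^T(x-x')=x^Ts'+x'^Ts\ge0 .$$

On $\Omega_B$ we have $x_B=A_B^{-1}b$ and $y=A_B^{-T}c_B$. If $\beta_1\le\dots\le\beta_m$ are the singular values of $A_B$, it follows that

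$$\det(I+\eta F')=\prod_j(1+\eta^2/\beta_j^2).$$

Lemma 4, with $\eta=j/T$ and $d=n+m$, gives

$$P_0\big(\beta_j<\delta j/T,\ \|(v_B,y)\|\le R\big)\le(e\delta)^{2j}.$$

Call $B$ *regular* if $\beta_j\ge\delta j/T$ for all $j$. Summing over $j$ gives

$$P_0\big(B\text{ is not regular},\ \|(v_B,y)\|\le R\big)\le C\delta. \tag{5}$$

*A deterministic count.* Let $B$ be regular and put $l=\lceil\Psi\rceil$. Truncating the singular value decomposition gives $A_B^{-1}=F_1+F_2$, with $\operatorname{rank}F_1\le l$ and $\|F_2\|_F\le T/(\delta\sqrt l)$. The row norms $r_i$ of $F_2$ depend only on $B$.

At the central point, $S\succeq\mu^{-1}A_B\operatorname{diag}(v_B)^2A_B^T$. Thus $\mathcal N(\gamma)$ is at most the number of singular values of $\sqrt{\gamma\mu}\operatorname{diag}(v_B)^{-1}A_B^{-1}$ that exceed one. Removing $F_1$ lowers this number by at most $l$. Removing a row of norm greater than one lowers it by at most one. For the remaining matrix, the number is at most the squared Frobenius norm. Therefore

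$$\mathcal N(\gamma)\le l+Y,\qquad Y=\sum_{i\in B}\min(1,\gamma\mu r_i^2/v_i^2). \tag{6}$$

*The size of $Y$.* Under $P_0$, condition on $B$, on $y$, and on all coordinates of $v$ except one $v_i$ with $i\in B$. By (3), the conditional density of $v_i$ is proportional to $\exp(-\|A_Bv_B-\bar b\|^2/2\sigma^2)$. Starting from a point of $\mathcal G$, an increase of $v_i$ by at most $\sigma/\Lambda$ reduces this density by at most a factor $e^{3/2}$. Since the density integrates to one, it is at most $5\Lambda/\sigma$ on $\mathcal G$.

We have $\int_0^\infty\min(1,a^2/u^2)\,du=2a$ and $\sum_ir_i\le\sqrt n\|F_2\|_F$. Hence

$$E_0\big[Y\,\mathbf 1_{\mathcal G}\,\mathbf 1\{B\text{ regular}\}\big]\le\frac{10\Lambda}{\sigma}\sqrt{\gamma\mu n}\,\frac T{\delta\sqrt l}\le\frac{10\Lambda\Psi}\delta .$$

Combine this with Markov's inequality and (5). Outside a set of $P_0$-measure at most $C\delta$, every triple with $\|(v_B,y)\|\le R$ has a regular basis and satisfies $Y\le10\Lambda\Psi/\delta^2$. By Lemma 3, the same holds under $P_\mu$. Since $\|(v_B,y)\|\le\|(x,y)\|$, inequality (6) gives (4). □

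For constant $\sigma$ and $R\asymp\sqrt n$, the minimum has order $\min\{(\gamma n)^{1/2},n(\gamma\mu)^{1/3}\}$. Section 4 shows that the second term is attained up to logarithms. A separable problem attains the first.

**Proposition 1.** *Let $A=(I\ \ {-I})$, $\bar b=0$, $\bar c=\mathbf 1$, $\sigma=1/\log n$ and $\mu=1/n$. With probability tending to one, the central point exists, $\|(x,y)\|\le C\sqrt n$, and $k(\mu,\gamma)\ge(\gamma n)^{1/2}/(C\log n)$ for all $0<\gamma\le1$.*

*Proof.* With probability tending to one, all $c_i$ lie in $[1/2,3/2]$, all $|b_i|\le1$, and every point of $[0,\sigma]$ is within $C/n$ of some $|b_i|$. The central point then exists, and $|y_i|\le3/2$.

Since $s_i+s_{m+i}\ge1$, one of $x_i$ and $x_{m+i}$ is at most $2\mu$. Their difference is $b_i$, which proves the norm bound. The matrix $S$ is diagonal, and

$$|b_i|\le\sqrt{\mu S_{ii}}=(x_i^2+x_{m+i}^2)^{1/2}\le|b_i|+4\mu .$$

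Lemma 1(b) therefore applies with $\Delta\le C/(n\sqrt{\gamma\mu})+C\sqrt{\gamma\mu}/\sigma\le C\log n/\sqrt{\gamma n}$. □

## 4 A Gaussian Constraint Matrix

We now take the model of Todd [24] in which $\mathbf 1$ is both a primal feasible point and a dual slack, and add noise to it:

$$n=2m,\qquad A_{ij}\ \text{Gaussian with mean }0\text{ and variance }1/n,\qquad b=A\mathbf 1+\sigma\xi,\qquad c=\mathbf 1+\sigma\xi'. \tag{7}$$

The vectors $\xi,\xi'$ are standard Gaussian, and all entries of $A,\xi,\xi'$ are independent. The noise level $\sigma\in(0,\sigma_0]$ is fixed, where $\sigma_0$ is an absolute constant chosen below.

In this section $0<\mu\le1$, constants may depend on $\sigma$, and $n$ is large. All $o(1)$ terms are uniform in $\mu$.

### 4.1 Separating the Central Point From the Matrix

**Lemma 5.** *There is a constant $C_0\ge1$ such that, with probability at least $1-Ce^{-n/C}$, all $\|a_i\|\le1$, the central point exists, and $\|x\|,\|y\|,\|s\|\le C_0\sqrt n$.*

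*Proof.* With this probability, the columns have norm at most one, the singular values of $A$ lie in $[1/4,2]$, $\|\xi\|\le\sqrt n$, and $\|\xi'\|\le2\sqrt n$. Kashin's theorem [15, 23] gives an absolute constant $K_0\ge1$ such that, with the same probability,

$$\sqrt n\,\|z\|\le K_0\|z\|_1\qquad\text{for all }z\in\ker A\,\cup\,\operatorname{range}A^T. \tag{8}$$

By duality, every $z\in\mathbb R^n$ is within $K_0\|z\|/\sqrt n$ of each of these subspaces in the maximum norm. Apply this to $\sigma A^+\xi$ and $\sigma\xi'$, and take $\sigma_0=1/(8K_0)$. We obtain a primal feasible $x^0$ and a dual slack $s^0$, both with entries in $[1/2,3/2]$.

The identity $(x-x^0)^T(s-s^0)=0$ gives $\|x\|_1+\|s\|_1\le8n$. Applying (8) to $x-x^0$ and $s-s^0$ bounds $x$ and $s$. Finally, $\|y\|\le4\|c-s\|$. □

Let $\mathcal K$ be the set of triples $(B,v,y)$ that satisfy the three norm bounds of Lemma 5. Put

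$$\tau=\max(\sqrt\mu,1/n),\qquad t_0=\tau\log^3n .$$

We call the intervals $(jt_0,(j+1)t_0]$, $j=0,1,\dots$, *cells*.

**Lemma 6.** *(a) Condition on $(B,v,y)\in\mathcal K$. There is a distribution $Q$ of $A$ such that every event has conditional probability at most $nQ(\cdot)^{1/2}$. Under $Q$, the matrix $A$ differs by rank at most two from a matrix $\Gamma$ with independent centered Gaussian entries of variance $1/n$.*

*(b) Let $\mu\le\log^{-12}n$. With probability at least $1-C\log^{-2}n$, each cell in $(0,1]$ contains $\asymp nt_0$ entries of $v_B$ and $\asymp nt_0$ entries of $v_N$. Moreover, there is a random $\kappa\asymp1$ such that each cell in $(t_0,1/\log n]$ contains $(1+o(1))\kappa nt_0$ entries of $v_B$.*

*Proof.* Put $\hat x=x-\mathbf 1$ and $\hat s=s-\mathbf 1$. By Theorem 1, the joint density of $(A,B,v,y)$ is proportional to

$$\det(A_B)^2\exp\Big(-\frac n2\|A\|_F^2-\frac{\|A\hat x\|^2+\|A^Ty+\hat s\|^2}{2\sigma^2}\Big). \tag{9}$$

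Fix a triple with $\|x\|,\|y\|,\|s\|=O(\sqrt n)$. Let $Z$ be the integral of the exponential over $A$, and let $Q$ be the corresponding Gaussian distribution.

Rotate $\mathbb R^m$ so that $y=\|y\|e_1$. Under $Q$ the rows of $A$ are independent. Rows $2,\dots,m$ are centered, with inverse covariance $P=nI+\hat x\hat x^T/\sigma^2$. The first row has inverse covariance $P_1=P+\|y\|^2I/\sigma^2$ and mean $-\|y\|P_1^{-1}\hat s/\sigma^2$. Since $(nP^{-1})^{1/2}$ differs from $I$ by rank at most one, the assertion about $\Gamma$ follows.

Let $\Sigma=(P^{-1})_{BB}$. All but one of the eigenvalues of $n\Sigma$ equal one, and the remaining one is $\asymp1$. Let $a$ be the first row of $A_B\Sigma^{-1/2}$. The formulas above give $E_Q\|a\|^2\asymp n$. The other rows of this matrix are standard Gaussian. By Gram–Schmidt, $\det(A_B)^2$ is distributed as

$$\det\Sigma\cdot\|a\|^2\prod_{j=1}^{m-1}\chi_j^2,$$

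with independent factors. Every Gaussian vector satisfies $E\|a\|^4\le3(E\|a\|^2)^2$. Consequently,

$$E_Q\det(A_B)^2\asymp n^{1-m}(m-1)!,\qquad \frac{E_Q\det(A_B)^4}{(E_Q\det(A_B)^2)^2}\le\frac{3m(m+1)}2\le n^2. \tag{10}$$

The second estimate and the Cauchy–Schwarz inequality prove (a).

By the first estimate in (10), the marginal density of these triples is within constant factors of a fixed multiple of $Z$. Put

$$\alpha_1=\|\hat x\|^2/n,\qquad\alpha_2=\|\hat s\|^2/n,\qquad\alpha_3=\hat x^T\hat s/n,\qquad\rho=\|y\|^2/n .$$

Up to an additive function of $\rho$, the Gaussian integral gives

$$-2\log Z=(m-1)\log(\sigma^2+\alpha_1)+\log(\sigma^2+\rho+\alpha_1)+\frac{n\alpha_2}{\sigma^2+\rho}+\frac{n\rho\alpha_3^2}{\sigma^2(\sigma^2+\rho)(\sigma^2+\rho+\alpha_1)} .$$

The partial derivatives with respect to the $\alpha_j$ are $O(n)$.

Take an interval $[v_-,v_+]$ with $\mu\le v_-<v_+\le4C_0$. Condition on $B$, on $y$, on the set $J=\{i:v_i\in[v_-,v_+]\}$, and on the entries of $v$ outside $J$. Then $v_J$ ranges over a cube. By Lemma 5 we need only consider cubes that meet $\mathcal K$. The norms of $x,y,s$ are $O(\sqrt n)$ throughout such a cube.

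Changing one coordinate within the cube changes $\log Z$ by at most $C(v_++\mu/v_-)$. Under the density proportional to $Z$, each coordinate, given the others, thus has a density within a factor $\exp(C(v_++\mu/v_-))$ of the uniform one. Reveal the coordinates one at a time. The number of indices of $J\cap B$, or of $J\cap N$, whose values fall in a given subinterval is then stochastically between two corresponding binomial variables.

When the means are at least $C^{-1}\log^3n$, Chernoff's bound gives relative deviations $o(1)$, with failure probability smaller than any power of $n$. Passing to the true conditional density multiplies this probability by at most $C$. A union bound covers all cells.

We use this observation twice. First take $[v_-,v_+]=[\mu,4C_0]$. On $\mathcal K$, at most $n/8$ entries of $v$ exceed $4C_0$. By Lemma 2 and Markov's inequality, at most $n\mu\log^2n\le nt_0=o(n)$ entries are below $\mu$, except with probability $C\log^{-2}n$. So $J\cap B$ and $J\cap N$ each have at least $n/4$ elements, and the first assertion of (b) follows.

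Next take $v_-=t_0$, and let $v_+$ be a multiple of $t_0$ in $[1/\log n,2/\log n]$. Now $v_++\mu/v_-=o(1)$. The second assertion follows with $\kappa=|J\cap B|/(n(v_+-t_0))$, which is $\asymp1$ by the first. □

The cell counts imply

$$\sum_i\min(1,t^2/v_i^2)\le Cnt\qquad\text{for }t_0\le t\le1. \tag{11}$$

### 4.2 The Spectrum of the Schur Complement

In the next two proofs we condition on a triple in $\mathcal K$ which, when $\mu\le\log^{-12}n$, satisfies Lemma 6(b). This fixes $G$. By Lemma 6(a), events of $Q$-probability $O(n^{-4})$ can be ignored. The eigenvalue counting functions of $S$ and $\Gamma G^{-1}\Gamma^T$ differ by at most two, by interlacing of singular values.

**Lemma 7.** *With probability at least $1-C\log^{-2}n$,*

$$\nu_1\ge\frac1{Cn\log^2n},\qquad\nu_3\ge\frac{\sqrt\mu}{C\log^6n}.$$

*Proof.* The first bound follows from Lemma 5 and Theorem 2, applied conditionally on $A$ with $\delta=\log^{-2}n$. It implies the second when $\mu\le n^{-2}$. In the other cases it suffices to bound the smallest eigenvalue of $\Gamma G^{-1}\Gamma^T$.

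For a fixed set $J$ of $m+p$ columns with $p\ge4$, [14, Proposition 10.4] gives

$$\|\Gamma_J^+\|\le Cn/p,\qquad\|\Gamma_J^+\|_F\le Cn/\sqrt p, \tag{12}$$

except with probability $C2^{-p}$.

If $\mu>\log^{-12}n$, take $J=\{i:s_i\le2C_0\}$. Then $p\ge n/4$, and $d_i=\mu/s_i^2\ge\mu/C$ on $J$. By (12) the smallest eigenvalue is at least $\mu/C$, which suffices.

Now let $n^{-2}\le\mu\le\log^{-12}n$, and take

$$J=\{i\in B:v_i>t_0\}\cup\{i\in N:v_i\le Kt_0\}.$$

For a large enough constant $K$, the cell counts give $p\asymp nt_0\ge\log^3n$. Let $L=G_{JJ}^{1/2}$. The diagonal entries of $G$ are $\mu/v_i^2$ on $B$ and $v_i^2/\mu$ on $N$. Since $\mu\le t_0^2$, (11) gives

$$\|L\|\le Ct_0/\sqrt\mu,\qquad\|L\|_F\le Ct_0\sqrt{p/\mu}.$$

Because $\Gamma_J^+$ is a right inverse of $\Gamma_J$, we have $\|(\Gamma G^{-1}\Gamma^T)^{-1}\|\le\|L\Gamma_J^+\|^2$. Write $\Gamma_J^+=VM$, where $M=(\Gamma_J\Gamma_J^T)^{-1/2}$. The matrix $V$ has orthonormal columns, is uniformly distributed, and is independent of $M$.

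We may realize $V$ as the polar factor of a standard Gaussian matrix $\Xi$ independent of $M$. Then $E(\Xi\mid V)=\omega V$, where $\omega\asymp\sqrt n$ is the expected mean singular value of $\Xi$. By Jensen's inequality, the moments of $\|LVM\|$ are bounded by those of $\|L\Xi M\|/\omega$.

Chevet's inequality [25] states that $E\|L\Xi M\|\le C(\|L\|\|M\|_F+\|L\|_F\|M\|)$. Combining it with Gaussian concentration gives, for $M$ satisfying (12),

$$\big(E\|LVM\|^p\big)^{1/p}\le\frac C{\sqrt n}\big(\|L\|\|M\|_F+\|L\|_F\|M\|+\sqrt p\,\|L\|\|M\|\big)\le C\sqrt{t_0/\mu}.$$

By Markov's inequality, the smallest eigenvalue is at least $\mu/(Ct_0)=\sqrt\mu/(C\log^3n)$, except with probability $C2^{-p}$. □

Orders of magnitude of the eigenvalues do not suffice for a lower bound on $k$, because MINRES exploits gaps in the spectrum. We now rule out such gaps. The proof combines the resolvent identity of Silverstein and Bai [20] with a continuity argument of the kind used for local laws [9].

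**Lemma 8.** *Let $\mu\le\log^{-12}n$, $t_1=\tau\log^4n$ and $t_2=\log^{-2}n$. With probability at least $1-C\log^{-2}n$, every point of $[t_1,t_2]$ is within $5n^{-1}\log^3n$ of one of the numbers $(\mu\nu_j)^{1/3}$.*

*Proof.* Let $t$ range over a grid in $[t_1,t_2]$ with spacing $1/n$, and put $\eta=\log^3n/(nt)\le1/\log n$. Denote the columns of $\Gamma$ by $g_i$, and define

$$H=\frac\mu{t^3}\Gamma G^{-1}\Gamma^T=\frac1t\sum_iw_ig_ig_i^T,\qquad w_i=\frac{\mu d_i}{t^2}.$$

For $i\in B$ we have $w_i=(v_i/t)^2$. For $i\in N$ we have $w_i=(\mu/(tv_i))^2\le(t_0/v_i)^2$. Let $H_i$ be $H$ without its $i$th term, and put

$$h(\zeta)=\frac1{nt}\operatorname{tr}(H-\zeta)^{-1},\qquad h_i(\zeta)=\frac1t\,g_i^T(H_i-\zeta)^{-1}g_i .$$

We let $\zeta$ move along the polygonal path through $-1$, $-1+\mathrm i$, $1+\mathrm i$ and $1+\mathrm i\eta$.

The Sherman–Morrison formula gives $m+nt\zeta h=\sum_iw_ih_i/(1+w_ih_i)$. Since $|B|=m$, this reads

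$$-\zeta h=\frac1{nt}\sum_{i\in B}\frac1{1+w_ih_i}-\frac1{nt}\sum_{i\in N}\frac{w_ih_i}{1+w_ih_i}. \tag{13}$$

*Concentration.* Let $h^{(i)}=(nt)^{-1}\operatorname{tr}(H_i-\zeta)^{-1}$. Interlacing gives $|h^{(i)}-h|\le\pi/(nt\eta)=o(1)$. If $\lambda_j\ge0$ are the eigenvalues of $H_i$, then

$$h_i-h^{(i)}=\frac1{nt}\sum_j\frac{z_j^2-1}{\lambda_j-\zeta},$$

where the $z_j$ are independent standard Gaussians, independent of $H_i$.

On the path, $(nt)^{-1}\sum_j|\lambda_j-\zeta|^{-2}\le|h^{(i)}|/\eta$. To see this, take the real part of $h^{(i)}$ on the first segment and its imaginary part on the other two. The tail bound for sums of subexponential variables now gives

$$|h_i-h^{(i)}|\le C\log n\,\big(|h^{(i)}|/(nt\eta)\big)^{1/2},$$

except with probability $n^{-10}$. All $\|g_i\|\le1$ except with exponentially small probability, and then $h$ and $h_i$ have Lipschitz constant at most $n^2$ along the path. Take a union bound over $i$, over $t$, and over a net of spacing $n^{-3}$ on the path. Except with probability $O(n^{-4})$,

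$$|h_i-h|\le o(1)(1+|h|)\qquad\text{for all }i,\ t,\ \zeta. \tag{14}$$

*The limiting equation.* Suppose that $h$ lies in a fixed compact subset of $\mathbb C\setminus(-\infty,0]$. By (14), $|1+wh_i|\asymp1+w$ for $w\ge0$. By (11), the second term of (13) is $O(t_0/t)=o(1)$, and replacing $h_i$ by $h$ in the first term costs $o(1)$.

We have $t_0/t\to0$ and $t\log n\to0$. Lemma 6(b) therefore makes the first term a Riemann sum for $\kappa\int_0^\infty(1+u^2h)^{-1}du$. The upper bounds on the cell counts show that entries outside $(t_0,1/\log n]$ contribute $o(1)$. Hence

$$-\zeta h=\frac{\kappa\pi}{2\sqrt h}+o(1). \tag{15}$$

Without the error term, a solution is $h_*(\zeta)=(\kappa\pi/2)^{2/3}(-\zeta)^{-2/3}$. On the path, $|h_*|\asymp1$ and $0\le\arg h_*<2\pi/3$.

*Continuity.* At $\zeta=-1$, the numbers $h$ and $h_i$ are positive. If $h\ge1$, then all $h_i\ge1/2$, and (13) and (11) give $h\le C$. So in every case $h$ and all $h_i$ are at most $C$. The first term of (13) is then at least $1/C$ by the cell counts, and the second is $o(1)$. Thus $h\asymp1$, and (15) gives $h/h_*=1+o(1)$ at $\zeta=-1$.

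At any point of the path where $|h/h_*-1|\le1/4$, equation (15) applies and gives $(h/h_*)^{3/2}=1+o(1)$. Hence $h/h_*=1+o(1)$ at that point. By continuity this holds on the whole path. In particular,

$$\operatorname{Im}h(1+\mathrm i\eta)=(1+o(1))\operatorname{Im}h(1+4\mathrm i\eta)\asymp1. \tag{16}$$

Replacing $H$ by $\mu S/t^3$ changes $h$ by $O(1/(nt\eta))=o(1)$, so (16) also holds for this matrix. If it had no eigenvalue within $4\eta$ of $1$, a termwise comparison would give $\operatorname{Im}h(1+\mathrm i\eta)\le\frac12\operatorname{Im}h(1+4\mathrm i\eta)$, contradicting (16). So some $(\mu\nu_j)^{1/3}$ is within $4t\eta=4n^{-1}\log^3n$ of each grid point $t$. □

### 4.3 The Shape of the Hump

**Theorem 3.** *Consider the model (7) with a fixed $\sigma\in(0,\sigma_0]$. Fix $\mu,\gamma\in(0,1]$ and $0<\epsilon\le1/2$, and put*

$$\Phi(\mu,\gamma)=1+\min\big\{\gamma^{1/2}\mu^{-1/4},\ n(\gamma\mu)^{1/3}\big\}.$$

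*With probability at least $1-C\log^{-2}n$, the central point exists and*

$$\frac{\Phi(\mu,\gamma)}{C\log^6n}\ \le\ k(\mu,\gamma)\ \le\ C\log^6(n/\epsilon)\,\Phi(\mu,\gamma).$$

*The constant $C$ depends only on $\sigma$.*

*Proof.* Denote the two terms of the minimum by $\Phi_1$ and $\Phi_2$.

Apply Lemma 1(a) with $t=\min\{\gamma,\sqrt\mu/(C\log^6n)\}$. By Lemma 7, $\mathcal N(t)\le2$ and

$$k\le C(1+\Phi_1\log^3n)\log(n/\epsilon).$$

Next apply Theorem 2 conditionally on $A$, with $R=2C_0\sqrt n$ and $\delta=\log^{-2}n$. By Lemma 5 its hypotheses hold, and it gives $k\le C\log^6(n/\epsilon)(1+\Phi_2)$. This proves the upper bound.

For the lower bound, note that $k\ge1$. We may therefore assume $\Phi_1,\Phi_2\ge1$. We may also assume $\mu\le\log^{-12}n$, since otherwise $\Phi_1\le\log^3n$.

Put $t_*=(\gamma\mu)^{1/3}$. The angle $\theta_j$ is the image of $(\mu\nu_j)^{1/3}$ under the map $t\mapsto\arctan\big((t/t_*)^{3/2}\big)$, whose derivative is at most $2/t_*$. By Lemma 8, the hypothesis of Lemma 1(b) holds with

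$$\Delta=\frac{10\log^3n}{nt_*}+\Big(\frac{t_1}{t_*}\Big)^{3/2}+\Big(\frac{t_*}{t_2}\Big)^{3/2}.$$

The first term is $10\Phi_2^{-1}\log^3n$. The second is $\max\{\Phi_1^{-1},\Phi_2^{-3/2}\}\log^6n$. The third is $(\gamma\mu)^{1/2}\log^3n\le\Phi_1^{-1}\log^3n$. Hence $\Delta\le C\Phi^{-1}\log^6n$. □

The two branches of $\Phi$ meet at $\mu=\gamma^{2/7}n^{-12/7}$, where $\Phi$ takes its maximum $1+(\gamma n)^{3/7}$. The rising branch reflects the lower edge of the spectrum of $S$. The falling branch reflects the number of preconditioned eigenvalues that have not yet moved close to $-1$.

By a union bound, the theorem holds simultaneously for any $O(\log n)$ prescribed values of $\mu$, with probability tending to one. This covers a geometric sequence that spans the whole hump.

## 5 Practical Considerations and the Choice of the Weight

Rees and Greif choose $1/\gamma$ to be the largest entry of $G$, which in general grows without bound as $\mu\to0$. Under the hypotheses of Theorem 2, this growth is unnecessary. The constant weight $\gamma=\sigma/(\sqrt nR)$ gives at most $C\delta^{-2}\log^{3/2}(T/\epsilon)$ iterations at each $\mu$, with failure probability at most $C\delta$.

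In the Gaussian model we can also say how large the weight may be. For $\gamma\le1$, we have $\Phi\le2$ exactly when

$$\gamma\le\max\{\sqrt\mu,\ 1/(n^3\mu)\}.$$

This threshold decreases to $1/n$ at $\mu=n^{-2}$ and then increases again. In this model, the strongest augmentation is needed in the middle of the run, and it can be relaxed toward the end.

The upper bounds use only lower bounds on the eigenvalues of $S$. By Lemma 1(a), they extend, with larger constants, to iterates whose matrix $G$ is within a constant factor of the central one.

The lower bounds are proved on the central path and for the worst initial residual. A particular predictor or corrector system may be easier. None of the results measures the cost of the inner solves with $G+\gamma^{-1}A^TA$.

## 6 Conclusions

For linear programs with Gaussian noise in the right hand side and cost, we have quantified the benefit that an augmentation preconditioner draws from ill-conditioning. With normalized columns, constant noise and a central point of norm $O(\sqrt n)$, the iteration count is at most $1+\min\{(\gamma n)^{1/2},n(\gamma\mu)^{1/3}\}$ for every constraint matrix. For the Gaussian model (7) we have determined both sides of the hump and its height $1+(\gamma n)^{3/7}$. These statements hold with high probability and up to logarithmic factors.

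Theorem 1 does not involve the preconditioner, so it can also be used to study other solvers for interior point systems. Its proof relies on $G$ being diagonal, and we do not have a counterpart for quadratic programs with a general Hessian. Another open problem is to find the weight that minimizes the combined work of the inner and outer iterations in the random models considered here.
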